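# Order selection from records shorter than the memory in multiple threshold autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple threshold autoregressive (MUTARE) model of Hung (2012) describes memory in repeated cell adhesion assays. Its order selection theory lets both the number $n$ of subjects and the record length $m$ diverge. This paper determines how short the records can be and gives lower bounds on the cost of shortening them. The series is assumed stationary, with normal errors and a positive threshold.

Two consecutive observations per subject identify all coefficients, for every finite order and every unknown distribution of the random effects. One observation does not. One does suffice if the random effects are normal and nondegenerate, the error variance is known, and the coefficients are nonnegative with sum less than one. In both cases the order can be selected consistently.

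For normal random effects, with the other parameters known, the efficient information for lag $k$ at the model without memory lies between $(cm/k)^k$ and $(Cm/k)^k$ for all $1\le m\le k$. Moreover, for fixed $m$, there are two models of order at most $k$ that have no active lag in common, are a fixed distance apart, and require at least a constant multiple of $\exp(ck^{1/m})$ subjects to be told apart.

*Key words and phrases:* Biorthogonal polynomials, identification, information bound, order selection, short panel, threshold autoregressive model.

## 1. Introduction

In a repeated adhesion experiment, a cell is brought into contact with a probe many times, and the force needed to separate them is recorded. The outcome of a contact can depend on earlier outcomes [Zarnitsyna et al. (2007)]. Hung (2012) introduced the MUTARE model to measure this memory. A past force affects the present one only if it and all intervening forces exceeded an unknown threshold, and a random intercept accounts for differences among cells. Hung selects the order by a double penalized likelihood and studies its consistency as $n\to\infty$ and $m\to\infty$, with normal random effects and a known bound on the order.

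Two questions arise about the limits of this theory. The first is how short a record can be before the order is lost. The second is how many subjects are needed to make up for short records.

A natural guess is that a record must be longer than the memory, because otherwise no observation is seen together with its $k$th predecessor. The guess is right for stationary linear Gaussian autoregressions, where the law of $m$ consecutive observations can always be reproduced with order at most $m-1$. Order selection methods for short panels, which typically allow general initial conditions, also use records longer than the order [Han, Phillips and Sul (2017)]. For example, the conditions of Bai and Mones (2026) require $2k+4$ periods for an autoregression of order $k$ with one factor. Work on short threshold panels treats the lagged regressors as observed [Seo and Shin (2016), Gørgens and Würtz (2019), Karavias and Sarafidis (2026)].

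The guess fails for the stationary MUTARE model with normal errors and a positive threshold. With unrestricted heterogeneity, the shortest sufficient record has length exactly two, whatever the order and with no exceptional coefficient values. With nondegenerate normal heterogeneity, known error variance and nonnegative coefficients of sum less than one, it has length one. It is classical that nonnormal distributions can identify what covariances cannot [Reiersøl (1950), Lii and Rosenblatt (1982)]. Here the identifying feature is the nested threshold structure, under which each additional exceedance leaves a separate trace in the stationary law.

The main quantitative result concerns the second question. For normal random effects, at the model without memory, the information for lag $k$ after adjustment for the earlier lags is

$$
(m/k)^k\,e^{O(k)},\qquad\text{uniformly in }1\le m\le k.
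$$

Every lag is therefore locally detectable at rate $n^{-1/2}$. For fixed $m$, however, the number of subjects required grows like $k!$, up to an exponential factor. We know of no earlier identification result or information bound for lags beyond the record in a threshold model.

Section 2 describes the model and a selection procedure. Section 3 states the results, Section 4 relates them to adhesion experiments, and Section 5 concludes.

## 2. The MUTARE model with short records

### 2.1. Modeling

We suppress the subject index and write $a=\alpha+\beta_0$ for the random intercept. Let $R_t$ be the number of consecutive observations above the threshold $\tau$ that immediately precede time $t$. The model is

$$
y_t=a+M_t+\varepsilon_t,\qquad M_t=\sum_{j\ge1}\beta_jX_{tj},\qquad X_{tj}=y_{t-j}\,I[R_t\ge j]. \tag{1}
$$

The vector $\beta=(\beta_1,\beta_2,\ldots)$ has finitely many nonzero entries, whose indices are called the active lags. The order is the largest active lag, or zero if $\beta=0$.

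Each of $n$ independent subjects supplies the record $Y=(y_1,\ldots,y_m)$. The process is stationary, and its values before time 1 are not observed. Throughout, $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

### 2.2. Estimation and order selection procedure

Hung distinguishes two types of overfitting: small nonzero coefficients and an excessive order. A single index can control both.

For $m=2$ and an integer $K\ge2$, let $\mathcal P_K$ be the set of laws of $Y$ generated by stationary models of order at most $K$ in which $\tau$, the error standard deviation $\sigma_\varepsilon$ and all nonzero $|\beta_j|$ lie in $[1/K,K]$. The distribution of $a$ is unrestricted. For $m=1$, require in addition that

$$
a\sim N(\beta_0,\sigma^2),\quad |\beta_0|\le K,\quad \sigma\in[1/K,K],\quad \sigma_\varepsilon=1,\quad \beta_j\ge0\ (j\ge1),\quad \|\beta\|_1\le1-1/K.
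$$

Let $\hat K$ be the least $K$ for which some member of $\mathcal P_K$ is within Kolmogorov distance $\lambda_n=(\log n/n)^{1/2}$ of the empirical law. Let $(\hat\beta,\hat\tau)$ be the parameters of any such member. If there is none, define them arbitrarily. Selection among an increasing sequence of closed classes follows Dembo and Peres (1994). The procedure serves to show what is attainable, and no claim is made about its computational cost.

## 3. Large sample properties

The assumptions and proofs are collected in the Appendix. Briefly, A1 is stationarity with normal errors and $\tau>0$. A2 adds a nondegenerate normal intercept and unit error variance. A3 requires nonnegative coefficients with sum less than one.

We begin with two standard facts.

**Lemma 1.** (i) *Consider a sequence of models satisfying A1 with bounded orders. Suppose that the laws of $y_1$ are tight and that $(\beta,\tau,\sigma_\varepsilon)$ converges to a limit with $\tau,\sigma_\varepsilon>0$. Then, along a subsequence, $(a,(y_t))$ converges in law to a model satisfying A1 with the limiting parameters.*

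(ii) *If $\|\beta\|_1<1$, then (1) has a unique stationary law for each distribution of $a$. Under A2, with $\beta_0,\sigma,\tau$ fixed, $y_t$ is sub-Gaussian uniformly over $\|\beta\|_1\le1/2$, and the law of $(a,(y_t))$ is weakly continuous on $\{\beta\in\mathbb R^k:\|\beta\|_1\le1/2\}$.*

The first theorem gives the shortest sufficient record under unrestricted heterogeneity. It needs no moment condition, and no restriction on the coefficients beyond the existence of the stationary process.

**Theorem 1.** *Under A1, the law of $(y_1,y_2)$ determines $\beta$, $\sigma_\varepsilon$ and the distribution of $a$. It also determines $\tau$ if $\beta\ne0$. In contrast, the law of $y_1$ can always be reproduced by a model satisfying A1 with $\beta=0$.*

Under Hung's normality assumption, positive memory can be recovered from a single cross section.

**Theorem 2.** *Among models satisfying A1–A3, the law of $y_1$ determines $\beta_0$, $\sigma^2$ and $\beta$. It also determines $\tau$ if $\beta\ne0$.*

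**Corollary 1.** *Suppose that $m=2$ and A1 holds, or that $m=1$ and A1–A3 hold. Almost surely, $\hat\beta\to\beta$, and the active lags of $\hat\beta$ are those of $\beta$ for all large $n$. If $\beta\ne0$, then also $\hat\tau\to\tau$ almost surely.*

We turn to the cost. Assume A1 and A2, and treat $\beta_0$, $\sigma$ and $\tau$ as known, which can only make order selection easier. Write $P_\beta$ for the law of $Y$. For $h\in\mathbb R^k$, the path $\eta\mapsto P_{\eta h}$ is differentiable in quadratic mean at zero (Claim 3 below). Denote its score by $S_h$. The efficient information for lag $k$ at $\beta=0$ is

$$
\mathcal I_{k,m}=\min\{E_0S_h^2:\ h\in\mathbb R^k,\ h_k=1\}. \tag{2}
$$

**Theorem 3.** *Under A1 and A2, there are constants $0<c<C<\infty$, depending only on $(\beta_0,\sigma,\tau)$, such that*

$$
\left(\frac{cm}{k}\right)^k\le\mathcal I_{k,m}\le\left(\frac{Cm}{k}\right)^k\qquad\text{for all }1\le m\le k.
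$$

**Corollary 2.** *In the setting of Theorem 3, fix $k\ge m$ and $\delta>0$. Let $h^*$ attain (2), and put $\beta^{(n)}=\delta h^*/\sqrt n$, which has order $k$. Every order estimator $\hat k$ satisfies*

$$
\liminf_{n\to\infty}\big\{P_0^{\,n}(\hat k\ne0)+P_{\beta^{(n)}}^{\,n}(\hat k\ne k)\big\}\ge2\Phi\big(-\tfrac12\delta\,\mathcal I_{k,m}^{1/2}\big).
$$

*Conversely, there is a test of $h_k=0$ against $h_k=\delta$ whose error probability under $\beta=h/\sqrt n$ tends to $\Phi(-\frac12\delta\,\mathcal I_{k,m}^{1/2})$ for every $h\in\mathbb R^k$ in either hypothesis.*

In this local sense, detecting lag $k$ takes $\beta_k^{-2}(k/m)^ke^{O(k)}$ subjects. A shortage of long runs does not explain the cost. Restricting to $a>\tau+\sqrt{2\log k}$ gives $P_0(R_t\ge k)\ge k^{-1/\sigma^2-o(1)}$, which is only polynomially small. The loss occurs because the earlier lags can imitate lag $k$ very closely.

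Heterogeneity is what keeps the imitation from being exact to first order. If $a$ is constant, the score formula (9) below gives $\mathcal I_{k,m}=0$ for every $k>m$: take $h_k=1$, $h_{k-1}=-\Phi(a-\tau)$ and all other entries zero.

The last theorem is a finite-sample bound for well separated models.

**Theorem 4.** *Assume A1 and A2, and fix $m$. There are $c,C>0$, depending only on $(m,\beta_0,\sigma,\tau)$, with the following property. For every $k$ there are nonnegative $\beta,\beta'\in\mathbb R^k$ with no active lag in common such that*

$$
\|\beta-\beta'\|_1=\tfrac12,\qquad \|P_\beta-P_{\beta'}\|_{\rm TV}\le C\exp(-ck^{1/m}).
$$

*The two orders differ. For any order estimator based on $n$ subjects, the two error probabilities therefore sum to at least $1-Cn\exp(-ck^{1/m})$.*

## 4. Implications for unbinding force experiments

The model fitted by Hung has coefficients $0.245$ and $0.11$, threshold $0.089$ and normal random effects, so it lies in the class covered by Theorem 2. If such a process has reached stationarity and the error variance is known, the distribution of one force per cell determines the order and both coefficients.

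Stationarity matters here. The record must be a window from an ongoing sequence of contacts, since a cell that has had only $m$ contacts carries no information about lags of $m$ or more. Theorems 3 and 4 also show that adding cells is a very costly substitute for longer records when the memory may be much longer than the record.

## 5. Summary and concluding remarks

For consistent order selection in the stationary MUTARE model with normal errors and a positive threshold, the requirement $m\to\infty$ can be reduced to $m=2$. It cannot be reduced further without restricting the heterogeneity. Under A1–A3 it can be reduced to $m=1$. For normal random effects, Theorem 3 determines the local cost up to a factor exponential in $k$.

Several questions remain. Theorem 3 concerns the information at $\beta=0$, and no convergence rate is proved at other parameter values. The exponent $1/m$ in Theorem 4 is not claimed to be optimal. We do not know whether Theorem 2 extends to coefficients of both signs.

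## Appendix A: Assumptions

**Assumption A1.** The subjects are independent and identically distributed. Equation (1) holds for all $t\in\mathbb Z$ with $\tau>0$, and the law of $(a,(y_t))$ is invariant under time shifts. The error $\varepsilon_t\sim N(0,\sigma_\varepsilon^2)$, with $\sigma_\varepsilon>0$, is independent of $(a,y_{t-1},y_{t-2},\ldots)$.

**Assumption A2.** The intercept is $N(\beta_0,\sigma^2)$ with $\sigma>0$. The error variance is known and scaled to one.

**Assumption A3.** $\beta_j\ge0$ for all $j\ge1$, and $\sum_{j\ge1}\beta_j<1$.

Under A1, every finite vector of observations has a positive density. Put $\nu(da)=P(a\in da,\ y_0\le\tau)$, and let $\varphi_\varepsilon$ be the error density. An observation at or below $\tau$ erases the memory. Hence, on $\{R_0=r\}$, the joint law of $a$ and $x=(y_{-r},\ldots,y_{-1})$ is

$$
\nu(da)\,f_r(x\mid a)\,dx\quad\text{on }\mathbb R\times(\tau,\infty)^r,\qquad
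f_r(x\mid a)=\prod_{l=1}^r\varphi_\varepsilon\Big(x_l-a-\sum_{1\le j<l}\beta_jx_{l-j}\Big). \tag{3}
$$

On this event $M_0=\sum_{j=1}^r\beta_jx_{r+1-j}$. Note that $f_r$ involves only $\beta_1,\ldots,\beta_{r-1}$, and that $P(R_0=r)>0$ for every $r$.

## Appendix B: Proof of Lemma 1

(i) By stationarity the processes $(y_t)$ are tight, and so are the intercepts $a=y_1-M_1-\varepsilon_1$. Pass to a weakly convergent subsequence. The densities of $y_t$ are uniformly bounded, so the limit has no atom at the threshold. By the continuous mapping theorem, the variables $\varepsilon_t=y_t-a-M_t$ converge jointly with $(a,(y_t))$. Stationarity, normality and independence pass to the limit.

(ii) Fix $a$ and let $k$ bound the order. The last $k$ observations form a Markov chain whose $k$-step density is bounded below on compact sets. The chain is thus irreducible, and compact sets are small. Put

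$$
\delta=(1-\|\beta\|_1)/k,\qquad V(x)=\sum_{j=1}^k|x_j|\sum_{l=j}^k(|\beta_l|+\delta),
$$

where $x_1$ is the most recent observation. The one-step drift of $V$ is at most $|a|+E|\varepsilon_t|-\delta\|x\|_1$. Foster's criterion gives a unique invariant law [Meyn and Tweedie (1993), Chapter 11].

The companion matrix of $(|\beta_j|)$ has spectral radius less than one. Iterating $|y_t|\le|a|+|\varepsilon_t|+\sum_j|\beta_j||y_{t-j}|$ therefore gives

$$
|y_t|\le\sum_{l\ge0}\psi_l(|a|+|\varepsilon_{t-l}|),\qquad \psi_l\ge0,\quad\sum_l\psi_l=(1-\|\beta\|_1)^{-1}.
$$

The sub-Gaussian bound follows from Minkowski's inequality. Continuity follows from (i) and uniqueness. ∎

## Appendix C: Proof of Theorem 1

The last assertion is immediate: take $\beta=0$ and an intercept distributed as $a+M_1$. For the others, consider two models with the same law of $(y_1,y_2)$, and mark the second by primes. The proof rests on two claims.

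**Claim 1.** *The two models have the same $\sigma_\varepsilon$ and the same law of $(a,M_1)$. Either $\beta=\beta'=0$, or both vectors are nonzero and $\tau=\tau'$.*

*Verification of Claim 1.* Put $y_2^*=a+\varepsilon_2$, so that $y_2=y_2^*$ when $y_1\le\tau$. The vector

$$
(y_1,y_2^*)=(a+M_1,\,a)+(\varepsilon_1,\varepsilon_2)
$$

is a Gaussian convolution and has a real analytic density. These densities for the two models agree on $\{y_1<\min(\tau,\tau')\}$, hence everywhere. In particular, $M_1+\varepsilon_1-\varepsilon_2$ has the same law in both models.

If $\sigma_\varepsilon>\sigma_\varepsilon'$, division of characteristic functions shows that the law of $M_1'$ is a Gaussian convolution. This is impossible because $M_1'$ has an atom at zero. By symmetry $\sigma_\varepsilon=\sigma_\varepsilon'$, and a second division identifies the law of $(a,M_1)$.

If $j$ is the first active lag, then $\{M_1=0\}=\{R_1<j\}$ almost surely, since a nonzero linear form in the observations vanishes with probability zero. Thus $\beta=0$ if and only if $\beta'=0$. Suppose that both are nonzero and that $\tau<\tau'$. Let $j$ be the first active lag of $\beta$.

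If $j=1$, we obtain the contradiction

$$
P(M_1=0)=P(y_0\le\tau)<P(y_0\le\tau')\le P(M_1'=0).
$$

If $j\ge2$, put $U=\sum_{l\ge2}\beta_lX_{1,l-1}$. This is a function of $y_0,y_{-1},\ldots$, and $M_2=U$ when $y_1>\tau$. On the strip $\tau<y_1<\tau'$, the observed density equals both the density of $(a+M_1,a+U)+(\varepsilon_1,\varepsilon_2)$ and, by the primed model, that of $(y_1,y_2^*)$. Analyticity and deconvolution show that $M_1-U$ has the law of $M_1$.

Now $M_1-U$ vanishes on $\{R_1<j-1\}$. On the complement it is piecewise linear, with coefficient $-\beta_j\ne0$ on $y_{2-j}$. Hence

$$
P(M_1-U=0)=P(R_1<j-1)<P(R_1<j)=P(M_1=0),
$$

again a contradiction. By symmetry, $\tau=\tau'$.

**Claim 2.** *Let $f$ be a mixture of translates of one nondegenerate normal density on $\mathbb R^r$, with a finite nonzero mixing measure. For $b\in\mathbb R^r$, let $J=\{l:b_l\ne0\}$. There is $c>0$ such that, as $\omega\to\infty$,*

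$$
\int_{(\tau,\infty)^r}e^{i\omega b\cdot x}f(x)\,dx=(c+o(1))\prod_{l\in J}\frac{e^{i\omega\tau b_l}}{-i\omega b_l}.
$$

*Verification of Claim 2.* Write $\partial_J=\prod_{l\in J}\partial/\partial x_l$. For a single translate, integration by parts shows that the integral equals

$$
(-1)^{|J|}\int_{(\tau,\infty)^r}\partial_Jf(x)\prod_{l\in J}\frac{e^{i\omega b_lx_l}-e^{i\omega b_l\tau}}{i\omega b_l}\,dx.
$$

The $L^1$ norm of $\partial_Jf$ is the same for all translates, so the identity extends to mixtures. Expand the product. By the Riemann–Lebesgue lemma, every term containing some $e^{i\omega b_lx_l}$ is $o(\omega^{-|J|})$. The remaining term has the stated form, with $c=(-1)^{|J|}\int_{(\tau,\infty)^r}\partial_Jf$. This constant is the integral of $f$ over the face $\{x_l=\tau,\ l\in J\}$ of the orthant, and is positive.

We now complete the proof. By Claim 1 we may assume $\tau=\tau'$. The law of $(a,y_1)$, and hence $\nu$, is then common to the two models. Suppose that $j$ is the first index with $\beta_j\ne\beta_j'$. By (3), $E[e^{i\omega M_0};R_0=r]$ is common to both for each $r<j$. Since the law of $M_0$ is common, so is

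$$
\chi(\omega)=E[e^{i\omega M_0};R_0\ge j].
$$

Let $k$ bound both orders. Split $\{R_0\ge j\}$ into the events $\{R_0=r\}$, $j\le r<k$, and $\{R_0\ge k\}$. Claim 2 applies to the former by (3). It applies to the last event as well. Indeed, given $a$ and the observations before time $-k$, the density of $(y_{-k},\ldots,y_{-1})$ on the orthant is a translate of $f_k(\cdot\mid0)$.

The terms of largest order are those involving no active lag beyond $j$. They differ only in their positive constants, so they cannot cancel. Thus, for some $c>0$,

$$
\chi(\omega)=(c+o(1))\,e^{i\omega\tau(\beta_1+\cdots+\beta_j)}\prod_{1\le l\le j,\ \beta_l\ne0}(-i\omega\beta_l)^{-1}.
$$

The same formula holds with primes. Comparison of absolute values shows that $\beta_j$ and $\beta_j'$ are both nonzero. The ratio of the two formulas then shows that $e^{i\omega\tau(\beta_j-\beta_j')}$ converges as $\omega\to\infty$. This is impossible, so $\beta=\beta'$. ∎

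## Appendix D: Proofs of Theorem 2 and Corollary 1

The coefficients are read successively from the lower tail, in the spirit of identification at infinity [Chamberlain (1986)]. For $\theta>0$, let $E_\theta$ refer to the stationary model with $a\sim N(\beta_0-\theta\sigma^2,\sigma^2)$. Since $M_0\ge0$,

$$
Ee^{-\theta y_0}=e^{\theta^2(1+\sigma^2)/2-\theta\beta_0}\{1-F(\theta)\},\qquad F(\theta)=E_\theta(1-e^{-\theta M_0})\in[0,1). \tag{4}
$$

Put $q(a)=P(y_0\le\tau\mid a)$ and $w_r(a)=\int_{(\tau,\infty)^r}f_r(x\mid a)\,dx$, with $w_0=1$. Given $a$, the process is ergodic by the uniqueness in Lemma 1, so $R_0$ is finite. Therefore

$$
P(R_0=r\mid a)=qw_r,\qquad q^{-1}=\sum_{r\ge0}w_r.
$$

By A3, the variables $e_l=x_l-\sum_{1\le j<l}\beta_jx_{l-j}$ have positive sum on the orthant. For $a\le0$ it follows that $\sum_l(e_l-a)^2\ge\sum_le_l^2+ra^2$, whence $w_r(a)\le e^{-ra^2/2}$. Let $u_r(a)=e^{-ra^2/2}$ for $a\le-1$ and $u_r(a)=1$ otherwise. Then

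$$
\sum_{l\ge r}w_l(a)\le3u_r(a)\quad(a\le-1),\qquad P(R_0\ge r\mid a)\le3u_r(a)\quad(a\in\mathbb R). \tag{5}
$$

The numbers $\kappa_r=r\sigma^4/\{2(1+r\sigma^2)\}$ increase strictly to $\sigma^2/2$. For fixed $r\ge1$, as $\theta\to\infty$,

$$
E_\theta u_r\le e^{-\kappa_r\theta^2+O(\theta)},\qquad
E_\theta\Big[q\int_{(\tau,\tau+1)^r}f_r\,dx\Big]\ge e^{-\kappa_r\theta^2-O(\theta)}. \tag{6}
$$

The first bound follows from a Gaussian integral and the estimate $P_\theta(a>-A)\le e^{-\sigma^2\theta^2/2+O(\theta)}$, valid for fixed $A$. For the second, restrict $a$ to within distance one of $-\theta\sigma^2/(1+r\sigma^2)$. There $q\ge1/4$, and $f_r\ge e^{-ra^2/2-O(\theta)}$ on the cube.

By (5) and (6), $F(\theta)\to0$. Hence (4) identifies $\sigma^2$, $\beta_0$ and $F$. Also, $F\equiv0$ exactly when $\beta=0$.

Suppose that $\beta\ne0$, with first active lag $j$. Then $M_0=0$ on $\{R_0<j\}$ and $M_0\ge\beta_j\tau$ otherwise, so $F(\theta)\sim P_\theta(R_0\ge j)$. Moreover, $w_j=\Phi(a-\tau)^j$, and (5) gives $P(R_0\ge j\mid a)=w_j+O(u_{j+1})$. By (6),

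$$
F(\theta)\sim E_\theta\Phi(a-\tau)^j=e^{-\kappa_j\theta^2+O(\theta)}. \tag{7}
$$

This identifies $j$. If $\tau'>\tau$, then $\Phi(a-\tau')/\Phi(a-\tau)\to0$ as $a\to-\infty$, while each half-line $\{a>-A\}$ contributes negligibly to (7). A model with threshold $\tau'$ would thus have $F'/F\to0$, so $\tau$ is identified.

Finally, suppose that two models with the same $F$ first differ at lag $j$, with $\beta_j>\beta_j'$. Then $f_r=f_r'$ for $r\le j$, and (5) gives $|q-q'|\le3u_{j+1}$. Consequently,

$$
0=E_\theta\Big[q\int_{(\tau,\infty)^j}(e^{-\theta M_0'}-e^{-\theta M_0})f_j\,dx\Big]+O(E_\theta u_{j+1}). \tag{8}
$$

Here $M_0-M_0'=(\beta_j-\beta_j')x_1\ge(\beta_j-\beta_j')\tau$. The difference of exponentials is therefore positive, and it is at least $e^{-O(\theta)}$ on $(\tau,\tau+1)^j$. By (6) and $\kappa_j<\kappa_{j+1}$, the right side of (8) is positive for large $\theta$. This contradiction proves Theorem 2. ∎

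For Corollary 1, let $P$ be the true law and $K_0$ the least $K$ with $P\in\mathcal P_K$. Each $\mathcal P_K$ is weakly closed by Lemma 1(i), so $P$ is at positive Kolmogorov distance from $\mathcal P_K$ for $K<K_0$. The empirical law is almost surely within $o(\lambda_n)$ of $P$, by the law of the iterated logarithm [Kiefer (1961)]. Thus $\hat K=K_0$ eventually, and the fitted laws converge to $P$.

The fitted parameters then lie in a compact set. By Lemma 1(i), each of their limit points belongs to a model with law $P$. Theorem 1 or 2 gives the convergence. Since the fitted order is at most $K_0$ and the nonzero $|\hat\beta_j|$ are at least $1/K_0$, the active lags are eventually exact. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 2

Let $\pi$ be the density of $a$ and $f_0$ the density of $P_0$. Define

$$
p(a)=\Phi(a-\tau),\qquad g(a)=\int_\tau^\infty x\varphi(x-a)\,dx,\qquad A_t=I[y_1,\ldots,y_{t-1}>\tau],
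$$

with $A_1=1$. Since $\tau>0$, we have $0<g(a)\le|a|+1$.

**Claim 3.** *The path $\eta\mapsto P_{\eta h}$ is differentiable in quadratic mean at zero, with score*

$$
S_h(y)=\frac1{f_0(y)}\int\sum_{t=1}^m(y_t-a)\Big\{\sum_{j<t}h_jX_{tj}+A_t\,g(a)\sum_{j\ge t}h_jp(a)^{j-t}\Big\}\prod_{l=1}^m\varphi(y_l-a)\,\pi(a)\,da. \tag{9}
$$

*Verification of Claim 3.* Let $Z=(y_0,\ldots,y_{1-k})$, and regard $v_t=\sum_jh_jX_{tj}$ as a function of $y\in\mathbb R^m$ and $Z$. For $0\le\xi\le1$, put

$$
e_t=y_t-a-\xi\eta v_t,\qquad f_{\eta,\xi}(y)=E_{\eta h}\prod_t\varphi(e_t),
$$

where the expectation is over $(a,Z)$. Then $f_{\eta,1}$ is the density of $P_{\eta h}$ and $f_{\eta,0}=f_0$. Therefore

$$
\frac{f_{\eta,1}^{1/2}-f_0^{1/2}}{\eta}=\int_0^1\frac{E_{\eta h}[(\sum_tv_te_t)\prod_t\varphi(e_t)]}{2f_{\eta,\xi}^{1/2}}\,d\xi.
$$

When $\beta=0$, the coordinates of $Z$ are independent $N(a,1)$ given $a$. Hence the mean of $X_{tj}$ over $Z$ is $A_tgp^{j-t}$ for $j\ge t$. By the weak continuity and moment bounds in Lemma 1, the integrand tends pointwise to $S_hf_0^{1/2}/2$.

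By the Cauchy–Schwarz inequality, the square of the integrand is at most $E_{\eta h}[(\sum_tv_te_t)^2\prod_t\varphi(e_t)]$. For small $\eta$, with constants that may depend on $h$ and $m$,

$$
|v|\le C(|y|+|Z|),\qquad 1+|y|\le C(1+|a|+|Z|)(1+|e|).
$$

The square is thus at most $C(1+|y|)^{-m-1}E_{\eta h}(1+|a|+|Z|)^{m+3}\le C'(1+|y|)^{-m-1}$. Dominated convergence verifies the claim.

In the rest of this appendix, $c$ and $C$ denote positive constants depending only on $(\beta_0,\sigma,\tau)$. Put $w(a)=g(a)\pi(a)e^{(a-\beta_0)^2/(4\sigma^2)}$, and define

$$
\Delta_d(a_1,\ldots,a_d)=\prod_{i<j}(a_i-a_j)\{p(a_i)-p(a_j)\}\prod_iw(a_i),\qquad L_d=\int_{\mathbb R^d}\Delta_d,
$$

with $L_0=1$. Since $p$ is strictly increasing, $\Delta_d\ge0$ and $0<L_d<\infty$. This is the weight of a biorthogonal ensemble [Borodin (1999)]. The next estimate is what makes the two bounds in Theorem 3 match.

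**Claim 4.** *For every $d\ge0$, $L_{d+1}\le(d+1)C^{d+1}L_d$.*

*Verification of Claim 4.* Put $D=d+1$, $x_i=a_i-\tau$ and $U_{ij}=(x_i-x_j)\{\Phi(x_i)-\Phi(x_j)\}$. Choose $\gamma\in(0,1]$ with $\int e^{\gamma(a-\tau)^2}w(a)\,da<\infty$.

Let $r_i$ be the rank of $|x_i|$ among the points of the same sign, the largest having rank one. Always $|x_i-x_j|\le(1+|x_i|)(1+|x_j|)$. If $x_i$ and $x_j$ have the same sign and $|x_i|\le|x_j|$, then $|\Phi(x_i)-\Phi(x_j)|\le e^{-x_i^2/2}$. Hence

$$
\prod_{i<j}U_{ij}\prod_ie^{-\gamma x_i^2/2}\le\prod_i(1+|x_i|)^De^{-\gamma r_ix_i^2/2}\le\prod_iC^D(D/r_i)^{D/2}.
$$

For the last inequality, write $|x_i|=s(D/r_i)^{1/2}$ and use the boundedness of $(1+s)e^{-\gamma s^2/2}$.

If $D_+$ points are positive, then $\prod_ir_i=D_+!\,(D-D_+)!\ge D!/2^D\ge(D/2e)^D$. The displayed product is therefore at most $C^{D^2}$. Squaring gives

$$
\prod_{i=1}^D\Big\{e^{-\gamma x_i^2}\prod_{j\ne i}U_{ij}\Big\}\le C^{D^2}.
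$$

Almost every configuration thus has an index $i$ with $\prod_{j\ne i}U_{ij}\le C^De^{\gamma x_i^2}$. Summing over the possible indices and integrating yields

$$
L_D\le D\,C^DL_d\int e^{\gamma(a-\tau)^2}w(a)\,da,
$$

which verifies the claim.

*Upper bound on the information.* The construction is a form of moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Let $d=k-m$, and define a monic polynomial of degree $d$ by the analogue of Heine's formula,

$$
Q(x)=L_d^{-1}\int\prod_{i=1}^d\{x-p(a_i)\}\,\Delta_d(a_1,\ldots,a_d)\,da_1\cdots da_d.
$$

Choose $h_j=0$ for $j<m$ and $\sum_{j=m}^kh_jx^{j-m}=Q(x)$. Then $h_k=1$, and (9) becomes $S_h=\int H(a)Q(p(a))w(a)\,da$, where

$$
H(z)=e^{-(z-\beta_0)^2/(4\sigma^2)}\sum_{t=1}^mA_t(y_t-z)p(z)^{m-t}\,\frac{\prod_l\varphi(y_l-z)}{f_0(y)}.
$$

For real $u$, the ratio $\prod_l\varphi(y_l-u)/f_0(y)$ is the ratio of the $N(u,1/m)$ and $N(\beta_0,\sigma^2+1/m)$ densities at the sample mean $\bar y$. Its maximum is

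$$
(1+m\sigma^2)^{1/2}e^{(u-\beta_0)^2/(2\sigma^2)}.
$$

Also $|\varphi(u+iv)|=\varphi(u)e^{v^2/2}$ and $|p(u+iv)|\le e^{v^2/2}$. Together these give

$$
\|H(u+iv)\|_{L^2(P_0)}\le Cm^2e^{Cmv^2}\qquad\text{for all real }u,v.
$$

Take a real function $T$ with $E_0T^2=1$, and put $G(z)=E_0[TH(z)]$. This function is entire, is real on the real axis, and obeys the same bound. Cauchy's estimate on circles of radius $(d/m)^{1/2}$ gives

$$
\sup_{u\in\mathbb R}\frac{|G^{(d)}(u)|}{d!}\le Cm^2e^{Cd}(m/d)^{d/2}. \tag{10}
$$

For $d=0$ this holds directly, with the last factor read as one.

Insert the definition of $Q$ and symmetrize over the $d+1$ variables of integration:

$$
E_0[TS_h]=\frac1{L_d}\int\frac{G(a_0)}{\prod_{i=1}^d(a_0-a_i)}\,\Delta_{d+1}
=\frac1{(d+1)L_d}\int G[a_0,\ldots,a_d]\,\Delta_{d+1}.
$$

Here $G[a_0,\ldots,a_d]=\sum_iG(a_i)/\prod_{j\ne i}(a_i-a_j)$ is the divided difference, which equals $G^{(d)}(u)/d!$ for some real $u$. Claim 4 and (10) now give $E_0S_h^2\le C^k(m/d)^d$. Finally,

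$$
(m/d)^d=(m/k)^k(k/m)^m(k/d)^d\le2^k(m/k)^k,
$$

which proves the upper bound.

*Lower bound on the information.* Let $h$ be arbitrary with $h_k=1$, so that $Q_h(x)=\sum_jh_jx^{j-1}$ is monic of degree $k-1$. Let $\varphi_m$ be the $N(0,1/m)$ density, and put

$$
\mu(a)=g(a)Q_h(p(a))\pi(a),\qquad W=\mu*\varphi_m,\qquad \bar f=\pi*\varphi_m.
$$

When all $y_t\le\tau$, only the term $t=1$ survives in (9), and

$$
S_h=\frac{(y_1-\bar y)W(\bar y)-W'(\bar y)/m}{\bar f(\bar y)}.
$$

Under $P_0$, the vector $(y_t-\bar y)_{t\le m}$ is symmetric and independent of $\bar y$. It lies in $[-1,1]^m$ with probability at least $P(|\varepsilon_1|\le1/2)^m\ge3^{-m}$. Restrict to this event and to $\bar y\le b$, where $b=\tau-1$. The cross term in $S_h^2$ integrates to zero by symmetry, so

$$
E_0S_h^2\ge\frac{3^{-m}}{m^2}\int_{-\infty}^b\frac{W'^2}{\bar f}\ge\frac{3^{-m}}{m^2}W_*^2,\qquad W_*=\sup_{x\le b}|W(x)|. \tag{11}
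$$

The second step uses the Cauchy–Schwarz inequality and $W(-\infty)=0$.

Set $\rho=(m/k)^{1/2}\le1$. Evaluating $W$ at $b-l\rho/m$ gives, for $0\le l<k$,

$$
\Big|\int e^{-l\rho(a-b)}\varphi_m(a-b)\mu(a)\,da\Big|\le e^{l^2/(2k)}W_*\le e^{k/2}W_*. \tag{12}
$$

Let $s_1,\ldots,s_r$ be the points where $\mu$ changes sign. There are at most $k-1$ of them. Define

$$
\psi(a)=\prod_{i=1}^r\frac{e^{-\rho(a-b)}-e^{-\rho(s_i-b)}}{1+e^{-\rho(s_i-b)}}.
$$

This is a polynomial in $e^{-\rho(a-b)}$ whose coefficients have absolute sum at most one, and $\psi\mu$ has constant sign. By (12),

$$
\int_b^{b+1}|\psi(a)\mu(a)|\,\varphi_m(a-b)\,da\le e^{k/2}W_*. \tag{13}
$$

Three bounds hold for $a\in[b,b+1]$.

- The $i$th factor of $\psi$ has absolute value at least $e^{-1}\tanh(\rho|a-s_i|/2)\ge c\rho\min(1,|a-s_i|)$.
- For each complex root $\zeta$ of $Q_h$, we have $|p(a)-\zeta|\ge\varphi(1)|a-s_\zeta|$, where $s_\zeta\in[b,b+1]$ is the point at which $p$ is closest to $\operatorname{Re}\zeta$.
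- The remaining factor satisfies $g(a)\pi(a)\varphi_m(a-b)\ge ce^{-m/2}$.

For every real $s$, $\int_b^{b+1}\log\min(1,|a-s|)\,da\ge-2$. Jensen's inequality therefore bounds the left side of (13) below by $c^k\rho^k$. Thus $W_*\ge c^k(m/k)^{k/2}$, and (11) completes the proof of Theorem 3. ∎

For Corollary 2, Claim 3 implies local asymptotic normality [van der Vaart (1998), Theorem 7.2]. The log likelihood ratio of $\beta^{(n)}$ to $0$ is asymptotically normal with variance $\delta^2\mathcal I_{k,m}$ and with mean $\mp\delta^2\mathcal I_{k,m}/2$ under the two hypotheses. The Neyman–Pearson lemma gives the lower bound.

Minimality in (2) gives $E_0S_{h^*}S_h=h_k\mathcal I_{k,m}$. By Le Cam's third lemma, $n^{-1/2}\sum_iS_{h^*}(Y_i)$ converges under $h/\sqrt n$ to $N(h_k\mathcal I_{k,m},\mathcal I_{k,m})$. The test that rejects above $\delta\mathcal I_{k,m}/2$ has the stated errors. ∎

## Appendix F: Proof of Theorem 4

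We use the Borsuk–Ulam theorem in the manner of the theory of nonlinear widths [DeVore, Howard and Micchelli (1989)]. Divide $\mathbb R^m$ into $2^m$ orthants according to the signs of $y_t-\tau$. Let $\beta\in\mathbb R^k$ with $\|\beta\|_1\le1/2$. On an orthant $O$, the density of $P_\beta$ is

$$
f_{\beta,O}(y)=E_\beta\prod_{t=1}^m\varphi\{\ell_t(y)-a-Z_t\}.
$$

Here $\ell_t$ is a linear form whose coefficients have absolute sum at most two, and $Z_t$ is the contribution of the observations before time 1. Both depend on $\beta$ and $O$. The function $f_{\beta,O}$ extends to an entire function on $\mathbb C^m$ with

$$
|f_{\beta,O}(z)|\le e^{2m|z|^2}. \tag{14}
$$

By Lemma 1 and Cauchy's formula, its Taylor coefficients at zero are continuous in $\beta$.

We may assume $k>2^m$, since smaller $k$ are covered by enlarging $C$. Let $D$ be the largest integer with $(2D)^m<k$. Let $\Gamma(\beta)$ list the Taylor coefficients of total degree less than $D$ for all orthants. It has at most $k-1$ entries.

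Write $x^+$ and $x^-$ for the positive and negative parts of $x\in\mathbb R^k$. The map $x\mapsto\Gamma(x^+)-\Gamma(x^-)$ is odd and continuous on $\{\|x\|_1=1/2\}$, so it has a zero. At this zero, take $\beta=x^+$ and $\beta'=x^-$. These vectors have disjoint supports and $\|\beta-\beta'\|_1=1/2$.

Each difference $f_{\beta,O}-f_{\beta',O}$ vanishes to order $D$ at the origin. Put $B^2=D/(4me^2)$. By (14) and the Schwarz lemma on complex lines through the origin,

$$
|f_{\beta,O}(y)-f_{\beta',O}(y)|\le2e^{2m(eB)^2}e^{-D}=2e^{-D/2}\qquad(|y|\le B).
$$

By Lemma 1, both laws give mass at most $Ce^{-cB^2}$ to $\{|y|>B\}$, with constants free of $k$. Therefore

$$
\|P_\beta-P_{\beta'}\|_{\rm TV}\le CB^me^{-D/2}+Ce^{-cB^2}\le C\exp(-ck^{1/m}).
$$

The distance between the $n$-fold products is at most $n$ times this bound, which gives the last assertion. ∎
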